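# The price of linearity in coordinate gradient learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Least square gradient learning is linear in the labels, whichever multi-task kernel is used. We determine what this restriction costs in high dimension. Let the target lie in the Hölder class of non-integer order $s>1$ on $\mathbb R^d$, let $k=\lfloor s\rfloor$, and let the inputs be any finite set of doubling dimension $n$. We construct a linear algorithm that fits the labels by a function whose Hölder seminorm is within a factor $Cn^sd^k\log^2(2d)$ of the smallest possible. Conversely, there are inputs close to a line on which every linear algorithm loses a factor $cd^k$. Thus, for sets of bounded intrinsic dimension, the optimal linear operator in Whitney's extension problem has worst-case norm $d^k$, up to logarithms. For a Hölder continuous gradient, the loss is essentially the number of variables. The upper bound rests on a selection theorem for trees of normed spaces.

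## 1 Introduction

Let $E=\{x_1,\dots,x_m\}\subseteq\mathbb R^d$, and let $y_i$ be an exact or noisy value of a smooth function $f_*$ at $x_i$. Gradient learning [14] estimates $\nabla f_*$ from these data in order to rank the variables and measure how they covary. Ying and Campbell [17] treated $f_*$ and its partial derivatives as related tasks. They proposed a matrix-valued kernel that forces the estimated vector field to be the gradient of the estimated function. Their motivating data have thousands of variables, and the usual hope in that setting is that only the intrinsic dimension of the inputs matters [13].

This framework leaves the kernel free, so one can ask how well the *best* kernel performs. With the square loss, every kernel gives a linear map from labels to functions. The question is therefore how closely a linear map can match the smoothest fit to the data, when the map may be tailored to the inputs.

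In this paper we answer this question for inputs of bounded intrinsic dimension and for Hölder classes of every non-integer order $s>1$. Up to logarithms, the loss equals the number of Taylor coefficients of the target. No choice of kernel or weights removes this dependence on $d$. In the other direction, a single linear algorithm attains it, and is then within the same factor of minimax in every seminorm at once.

The paper proceeds as follows. Section 2 states the main theorem and relates it to multi-task kernels. Section 3 proves the selection theorem, and Section 4 turns it into an estimator. Section 5 gives the lower bound. Two counting lemmas are proved in the appendix.

### 1.1 Related work

For exact labels, our question concerns the norm of a linear extension operator. Whitney [15] constructed one when all Taylor coefficients are given, and Chang [4] made its norm polynomial in $d$. The problem is harder when only values are given, because the derivatives must be learned. Bounded linear operators were then obtained by Brudnyi and Shvartsman [1] for $s\le2$, and by Fefferman [6, 7] in general.

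The closest quantitative result is due to Carruth, Frei-Pearson and Israel [2]. For integer $s$, they bounded the norm by the exponential of a power of the number $D$ of Taylor coefficients. We know of no published polynomial bound for non-integer $s>1$, and of no lower bound of order $D$.

Two classical results suggest a smaller answer than the one we find. For Lipschitz functions, Lee and Naor [11] obtained a bound depending only on the doubling dimension. The Kadec–Snobar theorem [10] shows that the Taylor polynomial at one point can be estimated linearly with loss $O(\sqrt D)$. Our lower bound shows that making these estimates fit together raises the loss to $D$.

We borrow several tools. Counting the scales at which the set of undetermined Taylor polynomials changes shape is an idea of [2, 3]. The greedy determinant argument is familiar from online sampling and ellipsoidal rounding [5, 16]. Partitions of unity with good dependence on dimension go back to [9, 11].

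## 2 Linear algorithms and learning gradients

In this section we define the loss of a linear algorithm and state the main result.

### 2.1 Model and main theorem

Write $s=k+\theta$ with an integer $k\ge1$ and $0<\theta\le1$. Derivatives are measured in the operator norm of multilinear forms on Euclidean space. Let $C^s$ be the space of $k$ times continuously differentiable functions on $\mathbb R^d$ with
$$[f]_s=\sup_{x\ne x'}\frac{\|\nabla^kf(x)-\nabla^kf(x')\|}{|x-x'|^\theta}<\infty .$$
Unless stated otherwise, $C$, $c$ and $O(\cdot)$ denote constants depending only on $s$. The *doubling dimension* of $E$ is the least $n\ge1$ such that every ball in $E$ is covered by at most $2^n$ balls of half the radius.

Fix noise tolerances $\varepsilon_i\ge0$. For $y\in\mathbb R^m$, put
$$\|y\|_E=\inf\{M>0:\ \text{some } f \text{ has } [f]_s\le M \text{ and } |f(x_i)-y_i|\le M\varepsilon_i \text{ for all } i\}.$$

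**Definition 1** *A linear map $\mathcal A:\mathbb R^m\to C^s$ has loss factor $K$ if, for all $y$ and $i$,*
$$[\mathcal Ay]_s\le K\|y\|_E,\qquad |\mathcal Ay(x_i)-y_i|\le K\|y\|_E\,\varepsilon_i .\tag{1}$$

A nonlinear map can achieve any $K>1$. When $\varepsilon=0$, the least $K$ in (1) is the norm of the extension operator $\mathcal A$.

**Theorem 2** *Let $s=k+\theta>1$.*

1. *If $\theta<1$, then for every finite $E\subseteq\mathbb R^d$ of doubling dimension $n$, and all tolerances, some linear map has loss factor*
$$K\le C\,n^s\,d^{\,k}\log^2(2d).$$
2. *For every $d$ there is a finite $E\subseteq\mathbb R^d$ of doubling dimension at most $C$ such that, for all tolerances in $[0,1]$, every loss factor of a linear map satisfies*
$$K\ge c\,d^{\,k}.$$

For $m\ge2$ we always have $n\le\min(Cd,\log_2m)$. Part 1 therefore gives the bound $Cd^{k+s}\log^2(2d)$ for arbitrary inputs.

### 2.2 Choice of multi-task kernels

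The least square algorithm of [17] minimizes
$$\frac1{m^2}\sum_{i,j}w_{ij}\big[y_i-f_1(x_j)-\langle f_2(x_j),x_i-x_j\rangle\big]^2+\lambda\|(f_1,f_2)\|_{\mathcal K}^2\tag{2}$$
over the reproducing kernel Hilbert space of a matrix-valued kernel $\mathcal K$. Here $w_{ij}=h^{-d-2}e^{-|x_i-x_j|^2/2h^2}$. The choice
$$\mathcal K(x,t)=\begin{pmatrix}G(x,t)&\nabla_tG(x,t)^T\\ \nabla_xG(x,t)&\nabla^2_{xt}G(x,t)\end{pmatrix},\tag{3}$$
with a smooth scalar kernel $G$, enforces $f_2=\nabla f_1$.

The minimizer is linear in $y$, so the lower bound of Theorem 2 applies to it for every $G$, $h$ and $\lambda$ chosen from the inputs. The upper bound has the following consequences.

**Corollary 3** *Let $\mathcal A$ and $K$ be given by the construction for part 1 of Theorem 2.*

1. *Let $\mathcal L$ be any seminorm on $C^s$. Consider all $f_*$ and $y$ with $[f_*]_s\le M$ and $|y_i-f_*(x_i)|\le M\varepsilon_i$. The worst value of $\mathcal L(\mathcal Ay-f_*)$ is at most $K+1$ times the worst error of any algorithm, linear or not.*
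2. *If $\varepsilon=0$, there is a smooth kernel $G$, depending only on $E$ and $s$, for which the minimizer of (2) with the kernel (3) tends to $(\mathcal Ay,\nabla\mathcal Ay)$ as $h\to0$.*

**Proof:** The first claim is the standard argument of optimal recovery [12]. Let $\Phi$ be the set of $\varphi$ with $[\varphi]_s\le M$ and $|\varphi(x_i)|\le M\varepsilon_i$. By (1), $\mathcal Ay-f_*\in(K+1)\Phi$. For $\varphi\in\Phi$, both $\varphi$ and $-\varphi$ can produce the labels $y=0$. Any algorithm errs by at least $\mathcal L(\varphi)$ on one of them.

For the second claim, take $G(x,t)=\sum_i\mathcal Ae_i(x)\,\mathcal Ae_i(t)$. This is smooth, because Section 4 produces smooth functions. The Hilbert space of (3) consists of the pairs $(\mathcal Av,\nabla\mathcal Av)$, $v\in\mathbb R^m$, with norm $|v|$. After multiplication by $m^2h^{d+2}$, the objective (2) is a quadratic polynomial in $v$ whose coefficients converge to those of $|y-v|^2$. ■

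Part 1 covers the error of each partial derivative in $L^2(\rho)$, for every compactly supported probability measure $\rho$. These errors control variable ranking and covariation.

## 3 Selection theorem on trees

In this section we solve an abstract form of the problem, in which one vector must be chosen at each node of a tree.

Let $\mathcal P$ be a real vector space of dimension $D\ge2$. Consider a finite rooted tree, and write $b^-$ for the parent of $b$. Each node carries a norm $|\cdot|_b$ on $\mathcal P$, with dual norm $|\cdot|_b^*$. Let $X$ be a seminormed space, $N\subseteq X$ a subspace with unit ball $\mathcal B$, and $T_b:X\to\mathcal P$ linear maps. We assume that the sets $T_b(\mathcal B)$ are bounded and that
$$2|P|_{b^-}\le|P|_b\le B|P|_{b^-},\qquad |T_b\xi-T_{b^-}\xi|_b\le\|\xi\|.\tag{4}$$
In the application, $T_b$ is a Taylor polynomial and $N$ consists of the perturbations that the labels cannot detect. In this section and the appendix, constants depend only on $B$.

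**Theorem 4** *There are linear maps $\Pi_b:X\to N$ and $P_b:X\to\mathcal P$ such that $P_b$ vanishes on $N$ and the quantities*
$$\|\Pi_b\xi\|,\qquad |T_b(\xi-\Pi_b\xi)-P_b\xi|_b,\qquad |P_b\xi-P_{b^-}\xi|_b$$
*are all at most $CD\log^2D\,\|\xi\|$.*

Put $L=\lceil C_1D\log^2D\rceil$, where $C_1$ is a large absolute constant. The construction runs from the root to the leaves and is summarized in Table 1.

| Step | Operation at the node $b$ |
|---|---|
| 1 | Add witnesses from $\mathcal B$ to the parent's list until (5) holds. |
| 2 | Express each $\varphi\in N$ through the witnesses by ridge regression, as in (7). |
| 3 | Choose a gain matrix $\Gamma_b$ of nearly least trace satisfying (8). |
| 4 | Extend the ridge coefficients from $N$ to $X$ by the update (9). |

Table 1: Construction of the linear selection.

### 3.1 Witnesses and their coefficients

Let $W_b\subseteq\mathcal P$ be a subspace of least dimension such that every point of $T_b(\mathcal B)$ is within $|\cdot|_b$-distance $2$ of it. Choose a map $u_b:\mathcal B\to W_b$, not necessarily linear, with $|T_b\varphi-u_b(\varphi)|_b\le2$. For $\ell\in\mathcal P^*$, put
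$$h_b(\ell)=\sup_{\varphi\in\mathcal B}|\ell(u_b(\varphi))|.$$

The node inherits a list of *witnesses* $z_1,\dots,z_t\in\mathcal B$ from its parent; the root starts with the empty list. We want every $\ell\in\mathcal P^*$ to satisfy
$$h_b(\ell)\le4\Big((|\ell|_b^*)^2+\sum_{l\le t}\ell(u_b(z_l))^2\Big)^{1/2}.\tag{5}$$
As long as some $\ell$ violates (5), append a witness $z$ with $|\ell(u_b(z))|\ge h_b(\ell)/2$.

**Lemma 5** *At every node this procedure stops with a list of length $t_b\le L$.*

The proof is given in the appendix. For $a\in\mathbb R^{t_b}$, set
$$Z_ba=\sum_la_lz_l,\qquad Y_ba=\sum_la_lu_b(z_l).$$
Thus $\|Z_ba\|\le\sqrt L\,|a|$. We embed $\mathbb R^{t_{b^-}}$ in $\mathbb R^{t_b}$ by adding zeros.

By John's theorem [8], every norm in dimension $D$ is within a factor $\sqrt D$ of a Euclidean norm. So there is a quadratic form $q_b^0$ with $(|\ell|_b^*)^2\le q_b^0(\ell)\le D(|\ell|_b^*)^2$. Define
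$$q_b(\ell)=q_b^0(\ell)+\sum_{l\le t_b}\ell\big(T_bz_l-u_b(z_l)\big)^2 .$$
Then
$$(|\ell|_b^*)^2\le q_b(\ell)\le5L(|\ell|_b^*)^2.\tag{6}$$

By (5), every $\varphi\in N$ satisfies
$$|\ell(T_b\varphi)|\le6\|\varphi\|\big(q_b(\ell)+|Y_b^*\ell|^2\big)^{1/2}.$$
The Riesz representation theorem gives $\ell_b^\varphi\in\mathcal P^*$, linear in $\varphi$, such that
$$\ell(T_b\varphi)=q_b(\ell,\ell_b^\varphi)+\langle Y_b^*\ell,Y_b^*\ell_b^\varphi\rangle,\qquad q_b(\ell_b^\varphi)+|Y_b^*\ell_b^\varphi|^2\le36\|\varphi\|^2 .$$
Put $\alpha_b\varphi=Y_b^*\ell_b^\varphi$. Both $|\ell(T_b\varphi-Y_b\alpha_b\varphi)|$ and $|\ell(Y_b\alpha_b\varphi-T_bZ_b\alpha_b\varphi)|$ are at most $6\|\varphi\|q_b(\ell)^{1/2}$. Using (5) once more, we obtain for $\varphi\in\mathcal B$
$$|\alpha_b\varphi|\le6,\qquad h_b(\ell_b^\varphi)\le24,\qquad |\ell(T_b(\varphi-Z_b\alpha_b\varphi))|\le12\,q_b(\ell)^{1/2}.\tag{7}$$

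### 3.2 Extension of the coefficients

The maps $\alpha_b$ are defined only on $N$. Extending them separately would destroy the agreement between parent and child. We instead update the parent's extension, using the next lemma, which is also proved in the appendix.

**Lemma 6** *Each non-root node has a symmetric matrix $0\prec\Gamma_b\preceq I$ on $\mathbb R^{t_b}$ such that*
$$|\Gamma_b^{-1}(\alpha_b-\alpha_{b^-})\varphi|\le C\|\varphi\|,\qquad |T_bZ_b\Gamma_ba|_b\le C\sqrt L\,|a|\tag{8}$$
*for all $\varphi\in N$ and $a\in\mathbb R^{t_b}$. Along every branch, $\sum_b\operatorname{tr}\Gamma_b\le CL$.*

**Proof of Theorem 4:** At the root take $\Gamma_b=I$, and regard the parent's coefficient maps as zero. The map
$$\rho_b=\alpha_{b^-}+\Gamma_b^{-1}(\alpha_b-\alpha_{b^-}):N\to\mathbb R^{t_b}$$
has norm at most $C$. Write it in an orthonormal eigenbasis of $\Gamma_b$, and extend each coordinate to $X$ by the Hahn–Banach theorem. Call the extension $\tilde\rho_b$, and define
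$$a_b=(I-\Gamma_b)a_{b^-}+\Gamma_b\tilde\rho_b.\tag{9}$$
By induction, $a_b=\alpha_b$ on $N$.

Let $\|\xi\|\le1$. In the eigenbasis, each coordinate of (9) is a convex combination of the old coordinate and a number bounded by $C$. The weight of the latter is an eigenvalue of $\Gamma_b$. Convexity of the square gives
$$|a_b\xi|^2\le|a_{b^-}\xi|^2+C\operatorname{tr}\Gamma_b .$$
Hence $|a_b\xi|\le C\sqrt L$ at every node, and $\Pi_b=Z_ba_b$ has norm at most $CL$.

Also $|\tilde\rho_b\xi|\le C\sqrt L$ and $a_b-a_{b^-}=\Gamma_b(\tilde\rho_b-a_{b^-})$. So (8) yields
$$|T_b(\Pi_b-\Pi_{b^-})\xi|_b\le CL.$$

By (7), the restriction of $T_b(I-\Pi_b)$ to $N$ has norm at most $12$ in the Euclidean norm dual to $q_b$. Extend its $D$ orthonormal coordinates to $X$, obtaining a map $R_b$. By (6), $|R_b\xi|_b\le12\sqrt{5LD}\le CL$.

Finally put $P_b=T_b(I-\Pi_b)-R_b$. This map vanishes on $N$, and
$$P_b-P_{b^-}=(T_b-T_{b^-})(I-\Pi_{b^-})-T_b(\Pi_b-\Pi_{b^-})-R_b+R_{b^-}.$$
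By (4) and the preceding bounds, each term has norm at most $CL$ as a map into $(\mathcal P,|\cdot|_b)$. ■

## 4 Construction of the estimator

In this section we prove part 1 of Theorem 2. We may assume $m\ge2$. Fix a smooth radial function $0\le\chi\le1$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Taking the same radial profile in every dimension, its derivatives have operator norms bounded independently of $d$.

### 4.1 A tree of neighbourhoods

Let $\delta_0=\operatorname{diam}E$ and $\delta_j=\delta_0Q^{-j}$, where $Q^\theta=2e^4$. Choose $J\ge1$ so large that $2\delta_J$ is less than every distance between distinct inputs, and $\delta_J^s$ is less than every positive $\varepsilon_i$. Let $E_j$ be a maximal $\delta_j$-separated subset of $E$.

**Lemma 7** *There are smooth functions $\psi_{j,v}\ge0$, $v\in E_j$, supported in $|x-v|\le2\delta_j$, whose sum is at most $1$ on $\mathbb R^d$ and equal to $1$ on $E$. They satisfy*
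$$\sum_v\|\nabla^i\psi_{j,v}(x)\|\le C(n/\delta_j)^i,\qquad i\le k+1.$$

**Proof:** Put $\chi_v=\chi((\cdot-v)/\delta_j)$, $p=\lceil n\rceil+k+1$ and $H=\sum_v\chi_v^p$. Then $H\ge1$ on $E$.

The points $v$ with $\chi_v(x)\ne0$ lie in a ball of $E$ of radius $4\delta_j$. This ball is covered by at most $16^n$ balls of radius $\delta_j/4$, so there are at most $16^n$ such points. Hölder's inequality gives
$$\sum_v\chi_v^{p-i}\le16^{ni/p}H^{1-i/p}\le16^i\max(H,1).$$
Consequently $\sum_v\|\nabla^i\chi_v^p\|\le C(n/\delta_j)^i\max(H,1)$.

Choose a smooth $g\ge0$ on $[0,\infty)$ with $tg(t)\le1$ everywhere and $g(t)=1/t$ for $t\ge1$. The chain rule gives $\|\nabla^ig(H)\|\le C(n/\delta_j)^i/\max(H,1)$. Take $\psi_{j,v}=\chi_v^p\,g(H)$. ■

The root is a fixed point $v_0\in E$, with weight $\Psi\equiv1$. A node of depth $j\le J$ is a sequence $b=(v_0,\dots,v_j)$, with $v_i\in E_i$ for $i\ge1$, whose weight
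$$\Psi_b=\psi_{1,v_1}\cdots\psi_{j,v_j}$$
is nonzero somewhere on $E$. Its parent is obtained by deleting $v_j$. All leaves have depth $J$, and $|v_j-v_{j-1}|\le4\delta_{j-1}$.

In a derivative of order $i$ of this product, at most $i$ factors are differentiated. Each other factor sums to at most $1$. Since $\sum_{l\le j}1/\delta_l\le2/\delta_j$, Lemma 7 gives
$$\sum_{\operatorname{depth}b=j}\|\nabla^i\Psi_b(x)\|\le C(n/\delta_j)^i,\qquad i\le k+1.\tag{10}$$

### 4.2 Selection and gluing of polynomials

Let $\mathcal P$ be the polynomials of degree at most $k$, so that $D=\binom{d+k}{k}\le Cd^k$. Write $J_vf\in\mathcal P$ for the Taylor polynomial of $f$ at $v$, and put
$$|P|_{v,\delta}=\max_{i\le k}\delta^{i-s}\|\nabla^iP(v)\|,\qquad |P|_b=(4Q)^{-s}|P|_{v_j,\delta_j}.$$
Moving $v$ by at most $4\delta$ changes $|P|_{v,\delta}$ by a factor of at most $e^4$. Replacing $\delta$ by $\delta/Q$ multiplies it by a factor between $Q^\theta$ and $Q^s$. Thus the first condition in (4) holds with $B=e^4Q^s$.

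Let $\mathcal P_1$ be a complement in $\mathcal P$ of the polynomials vanishing on $E$. Let $X$ consist of the pairs $\xi=(f,e)\in C^s\times\mathbb R^m$ with $J_{v_0}f\in\mathcal P_1$, and set
$$\|\xi\|=\max\big([f]_s,\max_i|e_i|\big).$$
The *labels* of $\xi$ are $y_i=f(x_i)+\varepsilon_ie_i$. Subtracting a polynomial that vanishes on $E$ changes neither the labels nor the seminorm. Hence $\|y\|_E$ is the infimum of $\|\xi\|$ over the pairs with labels $y$.

Let $N$ be the pairs with zero labels, and put $T_b\xi=J_{v_j}f$. Taylor's theorem gives
$$\|\nabla^i(f-J_vf)(x)\|\le[f]_s|x-v|^{s-i},\qquad i\le k,$$
which implies the second condition in (4). For $\xi\in\mathcal B$, the polynomials $J_{v_0}f$ are uniformly bounded on $E$ and lie in $\mathcal P_1$. They therefore form a bounded set, and so does every $T_b(\mathcal B)$.

Apply Theorem 4. As $P_b$ vanishes on $N$, the polynomial $p_b=P_b\xi$ depends only on $y$, and linearly. Writing $M=L\|y\|_E$ and taking the infimum over $\xi$, we obtain
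$$|p_b-p_{b^-}|_b\le CM.\tag{11}$$

Now let $b$ be a leaf with last point $x_i$, and write $\Pi_b\xi=(\varphi,e')$. Then $|\varphi(x_i)|=\varepsilon_i|e_i'|\le CL\|\xi\|\varepsilon_i$. The second estimate of Theorem 4 gives
$$|p_b(x_i)-y_i|\le CM(\varepsilon_i+\delta_J^s).$$
If $\varepsilon_i=0$, add a constant to $p_b$ so that $p_b(x_i)=y_i$. This is linear in $y$ and preserves (11). By the choice of $J$, every leaf now satisfies $|p_b(x_i)-y_i|\le CM\varepsilon_i$.

Define
$$\mathcal Ay=p_{\rm root}+\sum_{j=1}^JF_j,\qquad F_j=\sum_{\operatorname{depth}b=j}\Psi_b\,(p_b-p_{b^-}).$$
At $x_i$ this sum telescopes to the convex combination $\sum_{\text{leaves}}\Psi_b(x_i)p_b(x_i)$. Only leaves ending at $x_i$ contribute, so $|\mathcal Ay(x_i)-y_i|\le CM\varepsilon_i$.

By (10) and (11), $\|\nabla^iF_j\|\le CMn^i\delta_j^{s-i}$ everywhere, for $i=k$ and $i=k+1$. For points at distance $t$, it follows that
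$$\|\nabla^k\mathcal Ay(x)-\nabla^k\mathcal Ay(x')\|\le CMn^k\sum_j\min\big(\delta_j^\theta,\ nt\,\delta_j^{\theta-1}\big)\le CMn^st^\theta .$$
The last step sums two geometric series and uses $0<\theta<1$. Since $L\le Cd^k\log^2(2d)$, part 1 of Theorem 2 is proved. ■

## 5 Lower bound

In this section we prove part 2 of Theorem 2. The inputs carry about $d^k$ Taylor coefficients, each relevant at its own scale. Each coefficient is observed in two halves of the sample that are very close at that scale. A linear algorithm must respond to the coefficient, so it must also respond to noise placed in one half. These responses add up at a single location.

For bounded $d$, it suffices to take $k+2$ collinear points, where $K\ge1$. We therefore assume that $d$ is large.

### 5.1 The inputs

Number the coordinates from $0$, with basis vectors $e_i$. Let $I_1,\dots,I_k$ be disjoint subsets of $\{k+1,\dots,d-1\}$, each of size $\lfloor(d-1)/k\rfloor-1$, and let $I$ be their union. There are $r\ge cd^k$ sets $\beta$ containing exactly one index from each $I_a$. We write $x^\beta$ and $\partial^\beta$ for the corresponding monomial and derivative.

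Let $R$ be sufficiently large in terms of $d$ and $s$, and put $\tau_i=R^{-2^i}$. The numbers $\tau^\beta$ are distinct integer powers of $R$. Order the sets as $\beta_1,\dots,\beta_r$ so that the scales
$$\delta_j=(\tau^{\beta_j})^{-1/\theta}$$
decrease, and put $\delta_{r+1}=\delta_r/R$. Then $\delta_{j+1}\le\delta_j/R$ and $\delta_{r+1}\ge R$.

For $\omega\in\{-1,1\}^I$, and also for $\omega=0$, define
$$u_a^\omega=e_a+\sum_{i\in I_a}\omega_i\tau_ie_i\quad(1\le a\le k),\qquad V_\omega=\Big\{\sum_{a\in A}u_a^\omega:A\subseteq\{1,\dots,k\}\Big\}.$$
Assign distinct even integers $t_\omega\in[0,2^{|I|+1})$ to the sign vectors, and form the cluster
$$\mathcal C=\bigcup_{\omega\in\{-1,1\}^I}\big(t_\omega e_0+V_\omega\big)\cup\big((t_\omega+1)e_0+V_0\big).$$
For a binary word $w$ of length $j\le r$, put $x_w=4\sum_{i\le j}w_i\delta_{i+1}e_0$. The inputs are
$$E=\bigcup_{w\in\{0,1\}^r}(x_w+\mathcal C).$$
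Let $E_w$ be the union of the clusters whose words begin with $w$.

The set $E$ is $1$-separated and lies within distance $2\sqrt k$ of a line. Its projection on that line is $1$-separated and has fibres of size $2^k$. A ball of radius at most $40k$ therefore contains $O(1)$ inputs. A larger ball is covered by $O(1)$ balls of half its radius, by cutting its projection into intervals. So the doubling dimension is $O(1)$.

Placing disjoint bumps at the inputs shows that
$$\|y\|_E\le C\max_i|y_i|.\tag{12}$$
For a word $v$ of length $j\ge1$, let $y_v$ be the label vector equal to $\delta_j^\theta x^{\beta_j}$ on $E_v$ and to zero elsewhere. Its entries are bounded by $\delta_j^\theta\tau^{\beta_j}=1$.

### 5.2 Response to signal and to noise

Suppose $\mathcal A$ has loss factor $K$, and fix $w\in\{0,1\}^r$. With $\Delta_uf=f(\cdot+u)-f$, define
$$\Lambda_\omega(f)=\Delta_{u_1^\omega}\cdots\Delta_{u_k^\omega}f(x_w+t_\omega e_0)-\Delta_{e_1}\cdots\Delta_{e_k}f(x_w+(t_\omega+1)e_0).$$
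This uses only $2^{k+1}$ values of $f$ on $x_w+\mathcal C$, so it also applies to label vectors. Below, $\mathbb E$ averages over uniformly random signs $\omega$.

**Lemma 8** *Let $g_1,\dots,g_r$ be label vectors such that $g^\omega=\sum_j\omega^{\beta_j}g_j$ satisfies $\|g^\omega\|_E=O(1)$ for every $\omega$. Then*
$$\sum_j\delta_j^{-\theta}\,\partial^{\beta_j}(\mathcal Ag_j)(x_w)=\mathbb E\,\Lambda_\omega(g^\omega)+O(K).$$

**Proof:** Put
$$S_\omega(f,x)=\nabla^kf(x)(u_1^\omega,\dots,u_k^\omega)-\nabla^kf(x)(e_1,\dots,e_k).$$
A mixed difference is the average of the corresponding mixed derivative over a box. Hence $\Lambda_\omega(f)=S_\omega(f,x_w+t_\omega e_0)+O([f]_s)$.

Since $|u_a^\omega-e_a|\le1/R$, replacing the base point by $x_w$ costs at most $C2^{|I|}[f]_s/R$. This is $O([f]_s)$ for large $R$.

Apply these estimates to $f=\mathcal Ag^\omega$. By (1), this function has seminorm $O(K)$ and is within $O(K)$ of $g^\omega$ on $E$. Thus
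$$\Lambda_\omega(g^\omega)=\sum_j\omega^{\beta_j}S_\omega(\mathcal Ag_j,x_w)+O(K).$$
For fixed $f$, the expression $S_\omega(f,x_w)$ is a multilinear polynomial in $\omega$. Its coefficient of $\omega^{\beta_j}$ is $\tau^{\beta_j}\partial^{\beta_j}f(x_w)$. Averaging over $\omega$ proves the lemma. ■

For a word $v$ of length $j$, let $v^-$ be $v$ without its last digit, and put
$$\gamma(v)=\delta_j^{-\theta}\,\partial^{\beta_j}(\mathcal Ay_v)(x_{v^-}).$$
If $v^-$ is a prefix of $w$, then $|x_w-x_{v^-}|\le5\delta_{j+1}$. By (1) and (12), evaluating at $x_w$ instead changes $\gamma(v)$ by $O(KR^{-\theta})$, which is $O(K/r)$ for large $R$. Write $w^j$ for the prefix of $w$ of length $j-1$. We apply Lemma 8 twice.

*Signal.* Take $g_j=y_{w^j0}+y_{w^j1}$. The set $E_{w^j}$ lies within distance $\delta_j$ of $x_{w^j}$, while all other inputs are at distance at least $3\delta_j$. So $g_j$ is the restriction to $E$ of
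$$\varphi_j(x)=\delta_j^\theta x^{\beta_j}\chi\big((x-x_{w^j})/\delta_j\big).$$
The derivative $\nabla^{k+1}\varphi_j$ is $O(\delta_j^{\theta-1})$ and is supported in $\delta_j/2\le|x-x_w|\le3\delta_j$. These annuli are disjoint. Hence $f=\sum_j\omega^{\beta_j}\varphi_j$ satisfies
$$\|\nabla^{k+1}f(x)\|\le C|x-x_w|^{\theta-1}.$$
Integration along segments gives $[f]_s=O(1)$, so Lemma 8 applies. Since $\Lambda_\omega(g_j)=\omega^{\beta_j}$, we have $\Lambda_\omega(g^\omega)=r$. Therefore
$$\sum_j\big(\gamma(w^j0)+\gamma(w^j1)\big)=r+O(K).\tag{13}$$

*Noise.* Take $g_j=y_{w^j\bar w_j}$, where $\bar w_j=1-w_j$. These vectors have disjoint supports, so (12) gives $\|g^\omega\|_E=O(1)$. They all vanish on $x_w+\mathcal C$, so $\Lambda_\omega(g^\omega)=0$. Therefore
$$\sum_j\gamma(w^j\bar w_j)=O(K).\tag{14}$$

Now average over uniformly random $w$. The digit $w_j$ is independent of $w^j$, so the mean of the left side of (14) is half the mean of the left side of (13). Thus $r=O(K)$, which proves part 2 of Theorem 2. ■

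When $k=1$, the proof does not need the estimated vector field to be a gradient. It uses only a field $f_2$, linear in $y$, that satisfies
$$|f_2(x_i)-f_2(x_j)|\le K\|y\|_E|x_i-x_j|^\theta,$$
$$|y_i-y_j-\langle f_2(x_j),x_i-x_j\rangle|\le K\|y\|_E|x_i-x_j|^{1+\theta}.$$
These conditions therefore force $K\ge cd$ for (2) with any multi-task kernel, including diagonal ones.

## 6 Conclusions

For inputs of bounded intrinsic dimension, we have shown that the worst-case loss of the best linear algorithm has order $d^{\lfloor s\rfloor}$, up to a factor $\log^2(2d)$, for every non-integer $s>1$. Low intrinsic dimension removes the dependence on $d$ for Lipschitz functions [11], but it does not do so once a gradient must be learned. With exact labels, a multi-task kernel of the form (3) attains the upper bound in the small-bandwidth limit.

The results leave three questions unanswered. We have not determined the optimal dependence on $n$. For integer $s$ the lower bound holds, but our upper bound acquires an extra factor $J$, the number of scales. Finally, the construction is an existence proof, and we make no claim about its running time.

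## References

[1] Yu. Brudnyi & P. Shvartsman. The Whitney problem of existence of a linear extension operator. *J. Geom. Anal.* 7, 1997.

[2] J. Carruth, A. Frei-Pearson & A. Israel. The norm of linear extension operators for $C^{m-1,1}(\mathbb R^n)$. *Adv. Math.* 410, 2022. arXiv:2109.03770.

[3] J. Carruth, A. Frei-Pearson, A. Israel & B. Klartag. A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.* 36, 2020.

[4] A. Chang. The Whitney extension theorem in high dimensions. *Rev. Mat. Iberoam.* 33, 2017. arXiv:1508.01779.

[5] M. B. Cohen, C. Musco & J. Pachocki. Online row sampling. *APPROX*, 2016.

[6] C. Fefferman. Interpolation and extrapolation of smooth functions by linear operators. *Rev. Mat. Iberoam.* 21, 2005.

[7] C. Fefferman. Extension of $C^{m,\omega}$-smooth functions by linear operators. *Rev. Mat. Iberoam.* 25, 2009.

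[8] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[9] W. B. Johnson, J. Lindenstrauss & G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* 54, 1986.

[10] M. I. Kadec & M. G. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki* 10, 1971.

[11] J. R. Lee & A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.

[12] C. A. Micchelli & T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[13] S. Mukherjee, Q. Wu & D. X. Zhou. Learning gradients on manifolds. *Bernoulli* 16, 2010.

[14] S. Mukherjee & D. X. Zhou. Learning coordinate covariances via gradients. *J. Machine Learning Research* 7, 2006.

[15] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.

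[16] D. P. Woodruff & T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.

[17] Y. Ying & C. Campbell. Learning coordinate gradients with multi-task kernels. *COLT*, 2008.

## Appendix

We use the notation of Section 3. Fix a branch $b_0,\dots,b_J$ from the root to a leaf, and replace the subscript $b_j$ by $j$. By (4), for $\varphi\in\mathcal B$,
$$|T_j\varphi-T_J\varphi|_j\le\sum_{i>j}2^{j-i}\le1,\qquad |u_j(\varphi)-T_J\varphi|_j\le3.\tag{15}$$
Both postponed proofs rely on the following lemma. It says that few new directions appear along a branch, however long the branch is.

**Lemma 9** *There are numbers $\eta_j\in[0,L^{-20}]$ and linear spaces $\mathcal S_j$ of real functions on $\mathcal B$, of dimensions $\kappa_j$, such that*
$$\sum_j\kappa_j\le21D\log_2L,\qquad\sum_j\sqrt{\eta_j}\le4DL^{-10}.$$
*Moreover, for each $j$ and $\ell\in\mathcal P^*$ there is $\tilde\ell\in\mathcal P^*$ with*
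$$(\ell-\tilde\ell)\circ u_j\in\mathcal S_j,\qquad|\tilde\ell|_j^*\le4D^{3/2}\eta_j\,h_j(\ell).$$

**Proof:** Let $\sigma=T_J(\mathcal B)$. For $1\le i\le D$, define the Kolmogorov width
$$w_i(j)=\inf_{\dim W<i}\ \sup_{P\in\sigma}\ \inf_{P'\in W}|P-P'|_j .$$
By (4), $w_i(j+1)\ge2w_i(j)$.

Let $\mu_j$ count the widths that are at least $1$, and let $\nu_j$ count those exceeding $L^{20}$. Put $\eta_j=1/w_{\nu_j}(j)$, or $\eta_j=0$ if $\nu_j=0$. Each width lies in $[1,L^{20}]$ for at most $21\log_2L$ values of $j$, so
$$\sum_j(\mu_j-\nu_j)\le21D\log_2L.$$
Summing one geometric series for each $i$ gives the bound on $\sum_j\sqrt{\eta_j}$. By (15) and the minimality of $W_j$, we have $\dim W_j\le\mu_j$.

Fix $j$. John's theorem gives a Euclidean norm with $|P|_j\le\|P\|_2\le\sqrt D|P|_j$. It also gives a possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subseteq\sigma\subseteq2\sqrt D\,\mathcal E$. Let its semi-axes be $s_1\ge\dots\ge s_D$, along orthonormal vectors $p_i$. Then $w_i(j)\le2\sqrt D\,s_i$, and so
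$$1/s_i\le2\sqrt D\,\eta_j,\qquad i\le\nu_j.$$

For these $i$, choose $\varphi_i\in\mathcal B$ with $T_J\varphi_i=s_ip_i$, and put $p_i'=u_j(\varphi_i)/s_i\in W_j$. By (15), $\|p_i'-p_i\|_2\le6D\eta_j$. Since $6D^{3/2}\eta_j\le1/2$, the matrix with columns $p_i'$ has least singular value at least $1/2$.

We have $|\ell(p_i')|\le2\sqrt D\,\eta_jh_j(\ell)$. Hence some $\tilde\ell$ agrees with $\ell$ on all the $p_i'$ and has Euclidean norm at most $4D\eta_jh_j(\ell)$. This gives the stated bound on $|\tilde\ell|_j^*$.

Finally, let $\mathcal S_j$ consist of the functions $\ell'\circ u_j$ where $\ell'$ vanishes on all the $p_i'$. Its dimension is at most $\dim W_j-\nu_j\le\mu_j-\nu_j$. ■

### Proof of Lemma 5

Suppose a list reaches length $t=L+1$, and fix a branch through that node. Let $z_i$ have been added at depth $j(i)$ because of the functional $\ell_i$. Normalize it so that $\ell_i(u_{j(i)}(z_i))=1$. Then $h_{j(i)}(\ell_i)\le2$.

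Define $g_i\in\mathbb R^t$ by $g_i(l)=\ell_i(u_{j(i)}(z_l))$. Since $\ell_i$ violated (5),
$$g_i(i)=1,\qquad|g_i|\le2\sqrt t,\qquad\sum_{l<i}g_i(l)^2\le\tfrac14 .$$

Let $S\subseteq\mathbb R^t$ be spanned by the values at $z_1,\dots,z_t$ of all functions in the spaces $\mathcal S_j$ and all functions $\ell\circ T_J$. Then $\dim S\le22D\log_2L$. By Lemma 9 and (15),
$$\operatorname{dist}(g_i,S)\le24\sqrt t\,D^{3/2}L^{-20}\le\tfrac1{10}.$$

Let $g_i'$ and $v_l$ be the orthogonal projections on $S$ of $g_i$ and of the $l$-th coordinate vector. On $S$, put
$$A_i=\frac{I}{16t}+\sum_{l<i}v_lv_l^T .$$
Since $\langle g_i',v_l\rangle=g_i'(l)$, we have
$$\langle g_i',v_i\rangle^2\ge0.81,\qquad\langle g_i',A_ig_i'\rangle\le0.25+0.36.$$
Cauchy–Schwarz gives $v_i^TA_i^{-1}v_i\ge1$, and hence $\det A_{i+1}\ge2\det A_i$.

On the other hand, $\sum_lv_lv_l^T$ is the identity on $S$, so $A_{t+1}=(1+16t)A_1$. It follows that
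$$L+1\le22D\,\log_2L\,\log_2(16L+17).$$
This is false for $L=\lceil C_1D\log^2D\rceil$ when $C_1$ is large enough. ■

### Proof of Lemma 6

Let $b$ have depth $j\ge1$. Write $\Delta=\alpha_b-\alpha_{b^-}$ and $A=T_bZ_b$. Define
$$\hat q(\ell)=q_b(\ell)+q_{b^-}(\ell)+\sum_{l\le t_b}\ell\big((T_b-T_{b^-})z_l\big)^2 .$$
By (4) and (6), $\hat q(\ell)\le CL(|\ell|_b^*)^2$. Give $\mathcal P$ the Euclidean norm $\|\cdot\|_2$ dual to $\hat q$, so that $|P|_b\le C\sqrt L\,\|P\|_2$. Adjoints below refer to this norm.

For $\varphi\in\mathcal B$, put $\varphi'=\varphi-Z_{b^-}\alpha_{b^-}\varphi$. Then
$$A\Delta\varphi=T_{b^-}\varphi'+(T_b-T_{b^-})\varphi'-T_b(\varphi-Z_b\alpha_b\varphi).$$
By (4), (7) and the definition of $\hat q$, the three terms have norms at most $12$, $7$ and $12$. Thus
$$|\Delta\varphi|\le12,\qquad\|A\Delta\varphi\|_2\le31.\tag{16}$$

Fix any branch through $b$, and put $\eta=\eta_j+\eta_{j-1}$. We claim that there is a subspace $S\subseteq\mathbb R^{t_j}$ with
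$$\dim S\le\kappa_j+\kappa_{j-1}+t_j-t_{j-1},\qquad\operatorname{dist}(\Delta\varphi,S)\le CL^2\sqrt\eta\quad(\varphi\in\mathcal B).\tag{17}$$

Let $S_0$ be the sum of three subspaces:

- the values of the functions in $\mathcal S_j$ on the first $t_j$ witnesses;
- the values of the functions in $\mathcal S_{j-1}$ on the first $t_{j-1}$ witnesses;
- the span of the last $t_j-t_{j-1}$ coordinate vectors.

The coordinates of $\alpha_j\varphi$ are $\ell_j^\varphi(u_j(z_l))$, and similarly for $\alpha_{j-1}\varphi$. Apply Lemma 9 to $\ell_j^\varphi$ and $\ell_{j-1}^\varphi$. By (7), the resulting functionals $\tilde\ell_j$ and $\tilde\ell_{j-1}$ have dual norms at most $CD^{3/2}\eta$ at their respective nodes.

In these two functionals, replace $u_j(z_l)$ and $u_{j-1}(z_l)$ by $T_jz_l$. This changes each coordinate by at most $CD^{3/2}\eta$. If $p\in\mathcal P$ represents $\tilde\ell_j-\tilde\ell_{j-1}$, we obtain
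$$\Delta\varphi=s_0+A^*p+e,\qquad s_0\in S_0,\qquad\|p\|_2+|e|\le CL^2\eta .$$

If $\eta=0$, take $S=S_0$. Otherwise put $\Theta=(I+\eta A^*A)^{-1}$ and $S=\Theta S_0$. We have $\|\Theta\|\le1$ and $\|\Theta A^*\|\le\eta^{-1/2}$. The identity
$$\Delta\varphi-\Theta s_0=\eta\,\Theta A^*A\Delta\varphi+\Theta A^*p+\Theta e,$$
together with (16), proves (17).

Let $\zeta$ be any number larger than the distance bound in (17), and let $\pi$ be the orthogonal projection on $S^\perp$. Set
$$\Gamma=\big(I+A^*A+\zeta^{-2}\pi\big)^{-1/2}.$$
Then $0\prec\Gamma\preceq I$ and $\|A\Gamma a\|_2\le|a|$. For $\varphi\in\mathcal B$,
$$|\Gamma^{-1}\Delta\varphi|^2\le12^2+31^2+1.$$
So $\Gamma$ satisfies (8) with a fixed constant. Comparing its eigenvalues with those of $(I+\zeta^{-2}\pi)^{-1/2}$ gives $\operatorname{tr}\Gamma\le\dim S+L\zeta$.

The matrix just constructed depends on the branch, but the conditions (8) do not. Among all matrices $0\prec\Gamma\preceq I$ satisfying (8) with this constant, choose $\Gamma_b$ with trace within $2^{-j}$ of the infimum. Then, for *every* branch through $b$,
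$$\operatorname{tr}\Gamma_b\le\kappa_j+\kappa_{j-1}+t_j-t_{j-1}+CL^3\big(\sqrt{\eta_j}+\sqrt{\eta_{j-1}}\big)+2^{-j}.$$
Summing over $j$ and using Lemmas 5 and 9 gives $\sum_j\operatorname{tr}\Gamma_j\le CL$. ■
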